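# Bernstein's inequality for general Markov chains on trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Bernstein inequality for Markov chains indexed by an arbitrary finite tree, assuming only a bound on the $\mathcal L_2$-contraction along each edge. For every tree and every choice of these bounds, the variance proxy is optimal and the scale parameter is optimal up to an absolute constant. The scale is an explicit function of the energies of flows on the tree. The inequality of Jiang, Sun and Fan for chains with an $\mathcal L_2$-spectral gap follows from the case of a path.

## 1. Introduction

A centered random variable $S$ satisfies Bernstein's inequality with *variance proxy* $V$ and *scale* $b$ if

$$\mathbb E e^{tS}\le \exp\Big(\frac{Vt^2}{2(1-bt)}\Big),\qquad 0\le t<1/b. \tag{1.1}$$

The Chernoff bound with $t=\epsilon/(V+b\epsilon)$ then gives

$$\mathbb P(S\ge\epsilon)\le\exp\Big(-\frac{\epsilon^2}{2(V+b\epsilon)}\Big),\qquad \epsilon>0. \tag{1.2}$$

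Necessarily $V\ge \operatorname{Var}S$. For sums of independent centered variables bounded by $c$, one can take $V=\operatorname{Var}S$ and $b=c/3$ (Bernstein, 1946; Bennett, 1962).

Spectral versions of these bounds and of Hoeffding's inequality were developed for Markov chains by Lezaud (1998), León and Perron (2004), Paulin (2015) and Fan et al. (2021). Our starting point is Theorem 1.1 of Jiang, Sun and Fan (2018). It concerns $S=\sum_{i=1}^n f_i(X_i)$ for a stationary chain with $\mathcal L_2$-spectral gap $1-\lambda$, where the $f_i$ are centered, are bounded by $c$ and have average variance $\sigma^2$. It gives

$$V=\frac{1+\lambda}{1-\lambda}\,n\sigma^2,\qquad b=\frac{5c}{1-\lambda}.$$

Later work covers matrix-valued functions (Neeman et al., 2024) and, for a single function, a weaker notion of gap (Huang and Li, 2024; Zhu, 2026). In all these results time is linearly ordered.

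In cell lineages, broadcast models and network sampling, the chain branches. Rohe (2019) computed the variance of sums over reversible tree-indexed chains from the spectrum. The exponential inequalities known to us need hypotheses of another kind. Kontorovich (2012) and Shriver (2019) proved Hoeffding-type bounds under contraction in total variation or Wasserstein distance. Bitseki Penda et al. (2014, 2017) proved deviation and Bernstein-type bounds on the binary tree under uniform ergodicity. The operator method does not carry over directly, because conditional moment generating functions are multiplied at each branch point, and $\mathcal L_2$ is not closed under products.

This paper determines both parameters of (1.1) on every tree under the $\mathcal L_2$ hypothesis alone.

Let $T$ be a rooted forest with $n$ vertices. Write $v^-$ for the parent of $v$, and $T_a$ for the set consisting of $a$ and its descendants. Write $u\wedge v$ for the youngest common ancestor of $u$ and $v$, where a vertex counts as its own ancestor. In a *Markov chain indexed by $T$*, the roots are independent with arbitrary laws, and each other $X_v$ is drawn from a kernel $P_v(X_{v^-},\cdot)$ using independent randomness. The state spaces are arbitrary. Let $\pi_v$ be the law of $X_v$. Our only assumption on the chain is that, for some $\lambda_v\in(0,1]$,

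$$\|P_vh-\pi_v(h)\|_{\mathcal L_2(\pi_{v^-})}\le\lambda_v\|h\|_{\mathcal L_2(\pi_v)}\qquad\text{for all }h. \tag{1.3}$$

An edge with $\lambda_v=0$ is simply deleted. For a stationary chain with kernel $P$, one can take $\lambda_v=\lambda$, where $1-\lambda$ is the $\mathcal L_2$-spectral gap of $P$.

Let $\rho(u,v)$ be the product of the coefficients along the path from $u$ to $v$, with $\rho(v,v)=1$ and $\rho(u,v)=0$ across different trees. For functions with $\pi_v(f_v)=0$ and $\pi_v(f_v^2)=\sigma_v^2<\infty$, put

$$S=\sum_{v}f_v(X_v),\qquad V=\sum_{u,v}\rho(u,v)\sigma_u\sigma_v .$$

Let $B$ be a nonempty subset of one tree, with youngest common ancestor $a$. Its *energy* is

$$\mathcal E(B)=\frac1{|B|^2}\sum_{u,v\in B}\rho(a,u\wedge v)^{-2}\ \ge1 .$$

Let $\mathcal E_M$ be the least energy of a set of $M$ vertices, or $\infty$ if there is no such set. Define

$$\beta=\max_{M\ge1}\frac{M}{1+\log \mathcal E_M}. \tag{1.4}$$

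Informally, $1+\log\mathcal E(B)$ is the exponential cost of making all the summands in $B$ large together, and $\beta$ is the largest number of summands per unit of cost.

**Theorem 1.1.** *Assume (1.3) and $f_v\le c$ for all $v$. Then (1.1) and (1.2) hold with variance proxy $V$ and scale $b=7\beta c$.*

*Suppose in particular that $T$ is a path rooted at one end and $\lambda_v\le\lambda<1$. Let $\sigma^2=\sum_v\sigma_v^2/n$. Then, for $0\le t<(1-\lambda)/c$,*

$$\mathbb E e^{tS}\le\exp\Big(\frac{n\sigma^2}{c^2}(e^{tc}-1-tc)+\frac{n\sigma^2\lambda t^2}{1-\lambda-ct}\Big). \tag{1.5}$$

*In this case (1.1) and (1.2) also hold with variance proxy $\frac{1+\lambda}{1-\lambda}n\sigma^2$ and scale $c/(1-\lambda)$, or $c/3$ if $\lambda=0$.*

Both $V$ and $\beta$ are the right quantities for each individual forest.

**Theorem 1.2.** *Fix $T$, the coefficients $\lambda_v$, and $c>0$.*

*(a) For any $\sigma_v\in[0,c]$, there are a chain satisfying (1.3) and centered functions $|f_v|\le c$ with variances $\sigma_v^2$ such that $\operatorname{Var}S=V$.*

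*(b) If (1.1) holds with variance proxy $V$ and scale $b$ for all chains satisfying (1.3) and all centered $|f_v|\le c$, then $b\ge\beta c/5$. If instead (1.2) holds for all such chains and functions on all disjoint unions of copies of $T$, then $b\ge\beta c/10$.*

*When all $\lambda_v$ equal some $\lambda<1$, both statements remain true within the class of stationary chains with a single kernel.*

On a tree that grows faster than linearly, $\beta$ grows with the size of the tree. At a fixed confidence level, however, large sets can often be ignored. For an integer $K\ge1$ put

$$\beta_K=\max_{M\le K}\frac{M}{1+\log\mathcal E_M},\qquad \tau_K=\sum_{M>K}\frac1{M\sqrt{\mathcal E_M}} .$$

**Theorem 1.3.** *Assume (1.3) and $|f_v|\le c$ for all $v$. If $x>0$ and $\tau_K\le e^{-3x}$, then*

$$\mathbb P\Big(S\ge\sqrt{2Vx}+c\,(20\beta_Kx+3K)\Big)\le3e^{-x}.$$

**Corollary 1.4.** *Let $\lambda_v=\lambda\in(0,1)$, $|f_v|\le c$ and $x\ge1$.*

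*(a) Suppose that, for all $a$ and $r$, at most $C_0(1+r)^D$ vertices of $T_a$ lie within $r$ generations of $a$, where $D\ge1$. Then, with $C=C(\lambda,C_0,D)$,*

$$\mathbb P\big(S\ge\sqrt{2Vx}+Ccx^D\big)\le3e^{-x}.$$

*(b) Suppose that every vertex has at most $m\ge2$ children and $m\lambda^2<1$. Then, with $C=C(\lambda,m)$,*

$$\mathbb P\big(S\ge\sqrt{2Vx}+ce^{Cx}\big)\le3e^{-x}.$$

*For $D>1$, the order $x^D$ cannot be lowered on the truncations of an infinite tree that attains the growth bound in (a) up to a constant factor. On complete $m$-ary trees, the correction in (b) must be exponential in $x$.*

These results go beyond earlier work in three ways.

First, the theorem of Jiang et al. (2018) is extended from paths to all forests, with kernels, marginals and contraction coefficients that vary from edge to edge. Their inequality is (1.5) with $5ct$ in place of $ct$. We do not claim that constant as new: as we recall, the estimate that yields it on a path also underlies the matrix inequality of Neeman et al. (2024).

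Second, optimality covers the scale as well as the variance proxy, and it holds for each forest and each family of coefficients. Even for an ordinary inhomogeneous chain, this identifies the best scale for every sequence $(\lambda_i)$, including sequences with some $\lambda_i=1$. A factor of $35$ remains between the upper and lower bounds for (1.1).

Third, Corollary 1.4 keeps the exact term $\sqrt{2Vx}$ with a correction that does not depend on $n$. This holds on all trees of polynomial growth and throughout the range $m\lambda^2<1$ below the Kesten–Stigum threshold.

Table 1 compares the parameters. We do not consider the refinement by the right spectral gap in Theorem 1.2 of Jiang et al. (2018).

**Table 1.** *Variance proxies and scales.*

| reference | index set | condition | variance proxy | scale |
|---|---|---|---|---|
| Bernstein (1946) | no edges | independence | $n\sigma^2$ | $c/3$ |
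| Jiang et al. (2018) | path | $\mathcal L_2$-spectral gap | $\frac{1+\lambda}{1-\lambda}n\sigma^2$ | $\frac{5c}{1-\lambda}$ |
| Shriver (2019) | tree | Wasserstein contraction $\lambda$ | at least $c^2\sum_{u,v}\lambda^{d(u,v)}$ | Hoeffding type |
| Theorem 1.1 | forest | (1.3) | $\sum_{u,v}\rho(u,v)\sigma_u\sigma_v$ | $7\beta c$ |
| Theorem 1.2 (lower bound) | forest | (1.3) | $\sum_{u,v}\rho(u,v)\sigma_u\sigma_v$ | $\beta c/5$ |

Section 2 collects three tools, and Section 3 contains the proofs of the theorems.

## 2. Preliminaries

Write $\Gamma(u,v)=\rho(u,v)\sigma_u\sigma_v$. Sums over $u,v$ run over ordered pairs in a common tree, diagonal included. We assume $V>0$, since otherwise $S=0$.

### 2.1. Conditional expectations of products

For a complex random variable $Y$, let $\operatorname{sd}(Y)=\|Y-\mathbb EY\|_2$. Applying (1.3) to centered real and imaginary parts gives

$$\operatorname{sd}\big(\mathbb E[h(X_v)\mid X_{v^-}]\big)\le\lambda_v\operatorname{sd}(h(X_v)). \tag{2.1}$$

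Let $g_v$ be complex functions such that, for some $G\ge1$ and $\theta\ge0$,

$$|g_v|\le G,\qquad \operatorname{sd}(g_v(X_v))\le\theta\sigma_v . \tag{2.2}$$

For $A\subset T$ write $g_A=\prod_{v\in A}g_v(X_v)$ and $Z(A)=\mathbb Eg_A$.

**Lemma 2.1.** *For $B\subset T_a$,*

$$\operatorname{sd}\big(\mathbb E[g_B\mid X_a]\big)\le\theta G^{|B|-1}\sum_{v\in B}\rho(a,v)\sigma_v .$$

*Proof.* We have $\operatorname{sd}(Y)=\|Y-Y'\|_2/\sqrt2$ for an independent copy $Y'$. Telescoping therefore gives

$$\operatorname{sd}(Y_1\cdots Y_k)\le\sum_i\operatorname{sd}(Y_i)\prod_{j\ne i}\|Y_j\|_\infty .$$

By the Markov property,

$$\mathbb E[g_B\mid X_a]=g_{B\cap\{a\}}\prod_{v:\,v^-=a}\mathbb E\big[\,\mathbb E[g_{B\cap T_v}\mid X_v]\,\big|\,X_a\big].$$

The factor for the child $v$ has modulus at most $G^{|B\cap T_v|}$. The claim follows from (2.1) by induction from the leaves. □

### 2.2. The electrical network

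Let $o_a$ be the root above $a$ and put $R(a)=\rho(o_a,a)^{-2}$. Define $\omega(a)=R(a)-R(a^-)\ge0$, with $\omega=1$ at the roots. Then $R(a)$ is the sum of $\omega$ over the ancestors of $a$. These are the resistances used by Evans et al. (2000) for broadcasting on trees; see also Lyons (1992).

Call $k_v=\sigma_v\rho(o_v,v)$ the *key* of $v$. Then

$$\Gamma(u,v)=k_uk_vR(u\wedge v)=k_uk_v\sum_{a:\ u,v\in T_a}\omega(a). \tag{2.3}$$

With $F(a)=\sum_{v\in T_a}k_v$ and $\|F\|_\omega^2=\sum_a\omega(a)F(a)^2$, it follows that

$$V=\|F\|_\omega^2 . \tag{2.4}$$

A similar computation appears in Shriver (2019, Proposition 11).

### 2.3. A bounded substitute for the exponential

Theorem 1.3 uses the logistic function $L(y)=1/(1+e^{-y})$. From $L'=L(1-L)$ one gets

$$L(y)\le e^y,\qquad L(y+s)\le e^{|s|}L(y),\qquad |L''|\le L,\qquad |L'''|\le L. \tag{2.5}$$

**Lemma 2.2.** *Let $\mu$ be a finite signed measure on $[-r,r]$ with $|\int e^{i\xi s}\mu(ds)|\le\gamma\xi^2$ for all real $\xi$. Then, for $y\in\mathbb R$ and $t>0$,*

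$$\Big|\int L(y+ts)\,\mu(ds)\Big|\le t^2\gamma\,\min\Big\{\frac16,\ e^{3tr}L(y)\Big\}.$$

*Proof.* The hypothesis implies that $\mu$ annihilates affine functions. Put $\varphi(s)=L(y+ts)$. Suppose that $\varphi''(s)=\int e^{i\xi s}\nu(d\xi)$ on $[-r,r]$, for a complex measure $\nu$ of total variation $\|\nu\|$. Then

$$\varphi(s)-\varphi(0)-s\varphi'(0)=\int\frac{1+i\xi s-e^{i\xi s}}{\xi^2}\,\nu(d\xi),$$

with the integrand extended continuously to $\xi=0$. Hence $|\int\varphi\,d\mu|\le\gamma\|\nu\|$. We make two choices of $\nu$.

The logistic density $L'$ has characteristic function $\pi\xi/\sinh(\pi\xi)$. Fourier inversion gives a measure $\nu$ with

$$\|\nu\|=t^2\int_0^\infty\frac{\xi^2\,d\xi}{\sinh\pi\xi}=\frac{4t^2}{\pi^3}\sum_{k\ge0}(2k+1)^{-3}\le\frac{t^2}6 .$$

Alternatively, expand $\varphi''(s)=\sum_{k\ge0}\alpha_k\cos(k\pi(s+r)/2r)$ on $[-r,r]$. With suprema taken over this interval, $|\alpha_0|\le\sup|\varphi''|$. Parseval's identity for $\varphi'''$ gives $\sum k^2\alpha_k^2\le8r^2\pi^{-2}\sup|\varphi'''|^2$. By Cauchy–Schwarz, $\sum_{k\ge1}|\alpha_k|\le2r\sup|\varphi'''|$. Using (2.5), we obtain a measure with

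$$\|\nu\|\le t^2(1+2tr)e^{tr}L(y)\le t^2e^{3tr}L(y).\qquad\square$$

## 3. Proof of Theorems 1.1–1.3

We add the summands one at a time, in a total order $\prec$ that need not respect ancestry. For distinct $u,v$ in one tree, let

$$\ell(u,v)=\#\{w\in T_{u\wedge v}:\ w\preceq\max(u,v)\},$$

where the maximum refers to $\prec$. Put $\ell(v,v)=1$.

The argument has two steps. For any order, we bound $\log\mathbb Ee^{tS}$ by $\frac{t^2}2\sum\Gamma(u,v)e^{tc\ell(u,v)}$. We then show that, when the vertices are ordered by decreasing key, pairs with large $\ell$ carry a small share of $V$.

### 3.1. Bounding the moment generating function

Let $A\subset T$ be nonempty with last element $z$. Let $z=a_0,a_1,\dots,a_h$ be the path from $z$ to its root. Put

$$A_0=(A\cap T_z)\setminus\{z\},\qquad A_j=A\cap(T_{a_j}\setminus T_{a_{j-1}})\ \ (j\ge1),\qquad N_j=|A\cap T_{a_j}|.$$

All $v\in A_j$ have $z\wedge v=a_j$. They therefore share one value of $\ell(z,v)$, and this value is at least $N_j$.

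The next lemma splits each kernel into its mean and a centered part. On paths this is a familiar device; see Rao (2019) and Naor et al. (2020). Here it is applied only along the ancestral line of $z$.

**Lemma 3.1.** *Under (2.2),*

$$Z(A)=Z(\{z\})\,Z(A\setminus\{z\})+\sum_{j=0}^hw_j\,Z(A\setminus T_{a_j}), \tag{3.1}$$

*where $w_j$ depends on $A$ only through $A\cap T_{a_j}$, and*

$$|w_j|\le\theta^2G^{N_j-2}\sum_{v\in A_j}\Gamma(z,v). \tag{3.2}$$

*Proof.* Let $m_j=\mathbb E[g_{A_j}\mid X_{a_j}]$. Define recursively

$$Y_0=g_z(X_z)-Z(\{z\}),\qquad U_j=m_jY_j,\qquad w_j=\mathbb EU_j,\qquad Y_{j+1}=\mathbb E[U_j-w_j\mid X_{a_{j+1}}].$$

Both $Y_j$ and $U_j$ are functions of $X_{a_j}$, and $\mathbb EY_j=0$. Put $I_j=\mathbb E[U_j\,g_{A\setminus T_{a_j}}]$. Conditioning on $X_z$ gives

$$I_0=Z(A)-Z(\{z\})Z(A\setminus\{z\}).$$

For $j<h$, the restrictions of the chain to $T_{a_j}$, to $T_{a_{j+1}}\setminus T_{a_j}$ and to $T\setminus T_{a_{j+1}}$ are conditionally independent given $X_{a_{j+1}}$. Hence

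$$I_j-w_jZ(A\setminus T_{a_j})=\mathbb E\big[(U_j-w_j)\,g_{A_{j+1}}\,g_{A\setminus T_{a_{j+1}}}\big]=I_{j+1}.$$

Different trees are independent, so $I_h=w_hZ(A\setminus T_{a_h})$. Summing over $j$ proves (3.1).

We have $\|Y_0\|_2\le\theta\sigma_z$, and (2.1) gives $\|Y_{j+1}\|_2\le\lambda_{a_j}G^{|A_j|}\|Y_j\|_2$. Thus

$$\|Y_j\|_2\le\theta\sigma_z\,\rho(z,a_j)\,G^{N_j-1-|A_j|}.$$

Since $Y_j$ is centered, $|w_j|\le\|Y_j\|_2\operatorname{sd}(m_j)$. Apply Lemma 2.1 to $m_j$, and use $\rho(z,a_j)\rho(a_j,v)=\rho(z,v)$ for $v\in A_j$. This gives (3.2). □

**Lemma 3.2.** *Let $f_v\le c$, $t\ge0$ and $\theta=(e^{tc}-1)/c$. For any order $\prec$,*

$$\log\mathbb Ee^{tS}\le\frac{e^{tc}-1-tc}{c^2}\sum_z\sigma_z^2+\theta^2\sum_{v\prec z}\Gamma(z,v)\,e^{tc(\ell(z,v)-2)}. \tag{3.3}$$

*The right side is at most $\frac{t^2}2\sum_{u,v}\Gamma(u,v)e^{tc\ell(u,v)}$.*

*Proof.* For $y\le c$ we have $|e^{ty}-1|\le\theta|y|$ and $e^{ty}\le1+ty+y^2(e^{tc}-1-tc)/c^2$. So $g_v=e^{tf_v}$ satisfies (2.2) with $G=e^{tc}$, and

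$$Z(\{z\})\le1+\sigma_z^2(e^{tc}-1-tc)/c^2.$$

Let $\Psi(A)$ be the right side of (3.3) with all vertices restricted to $A$. It is increasing in $A$. We prove $Z(A)\le e^{\Psi(A)}$ by induction on $|A|$; the empty set is trivial. Each set $A\setminus T_{a_j}$ is contained in $A\setminus\{z\}$, so Lemma 3.1 gives

$$Z(A)\le e^{\Psi(A\setminus\{z\})}\big(1+\Psi(A)-\Psi(A\setminus\{z\})\big)\le e^{\Psi(A)}.$$

Taking $A=T$ proves (3.3). The last claim follows from $\theta\le te^{tc}$ and $e^{tc}-1-tc\le t^2c^2e^{tc}/2$. □

### 3.2. Ordering by keys

The next lemma links $\ell$ to the energies. Its integration over level sets is in the spirit of Maz'ya's capacitary inequalities.

**Lemma 3.3.** *Order the vertices by decreasing key, breaking ties arbitrarily. For every nondecreasing $\psi:\{1,2,\dots\}\to[0,\infty)$,*

$$\sum_{u,v}\Gamma(u,v)\,\psi(\ell(u,v))\le2V\sum_{M\ge1}\frac{\psi(M)}{M\sqrt{\mathcal E_M}}. \tag{3.4}$$

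*Consequently, for $K\ge1$ and $0\le s<3/(20\beta_K)$,*

$$\sum_{\ell(u,v)>K}\Gamma(u,v)\le2V\tau_K, \tag{3.5}$$

$$\sum_{\ell(u,v)\le K}\Gamma(u,v)e^{s\ell(u,v)}\le V\Big(\frac1{1-\frac{20}3\beta_Ks}+2(e^{sK}-1)\tau_K\Big). \tag{3.6}$$

*Proof.* Let $F_M(a)$ be the $M$th largest key in $T_a$, or $0$ if $|T_a|<M$. Then $F=\sum_MF_M$. If $u$ and $v$ are the $M$th and $M'$th vertices of $T_a$, then $\ell(u,v)\le\max(M,M')$, because $T_{u\wedge v}\subset T_a$. By (2.3), (2.4) and Cauchy–Schwarz,

$$\sum_{u,v}\Gamma(u,v)\psi(\ell(u,v))\le2\sum_M\psi(M)\sum_a\omega(a)F(a)F_M(a)\le2\sqrt V\sum_M\psi(M)\|F_M\|_\omega .$$

So (3.4) follows once we show

$$\|F_M\|_\omega^2\le\frac V{M^2\mathcal E_M}. \tag{3.7}$$

If $\mathcal E_M=\infty$, then $F_M=0$. Otherwise fix $y>0$ and consider the set $\{a:F_M(a)\ge y\}$. Let $b_1,\dots,b_p$ be its elements that have no proper descendant in it. Every element of the set is an ancestor of some $b_i$, so

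$$\sum_{a:\,F_M(a)\ge y}\omega(a)\le\sum_iR(b_i).$$

The subtrees $T_{b_i}$ are disjoint, and each contains a set $B_i$ of $M$ vertices with keys at least $y$. The youngest common ancestor of $B_i$ lies in $T_{b_i}$, and $R$ increases away from the root. Therefore

$$\sum_{u,v\in B_i}R(u\wedge v)\ge R(b_i)\,M^2\mathcal E(B_i)\ge R(b_i)\,M^2\mathcal E_M .$$

Combining the last two displays,

$$M^2\mathcal E_M\sum_{a:\,F_M(a)\ge y}\omega(a)\le\sum_{u,v:\ k_u,k_v\ge y}R(u\wedge v).$$

Multiply by $2y$ and integrate over $y>0$. The left side becomes $M^2\mathcal E_M\|F_M\|_\omega^2$. The right side becomes $\sum_{u,v}\min(k_u,k_v)^2R(u\wedge v)$, which is at most $V$ by (2.3). This proves (3.7).

The choice $\psi(M)=\mathbb I(M>K)$ gives (3.5). For (3.6), put $\alpha=1/(2\beta_K)>s$, so that $\mathcal E_M^{-1/2}\le\sqrt e\,e^{-\alpha M}$ for $M\le K$. Then

$$\sum_{M\le K}\frac{e^{sM}-1}{M\sqrt{\mathcal E_M}}\le\sqrt e\int_0^s\sum_{M\ge1}e^{-(\alpha-r)M}\,dr\le\frac{\sqrt e\,s}{\alpha-s}.$$

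Now (3.4) with $\psi(M)=e^{s\min(M,K)}-1$ bounds the left side of (3.6) by

$$V\Big(1+\frac{4\sqrt e\,\beta_Ks}{1-2\beta_Ks}+2(e^{sK}-1)\tau_K\Big).$$

Since $2<4\sqrt e<20/3$, (3.6) follows. □

### 3.3. Proofs of the theorems

**Proof of Theorem 1.1.** Order the vertices by decreasing key and take $K=n$. Then $\ell\le K$, $\beta_K=\beta$ and $\tau_K=0$. Lemma 3.2 and (3.6) with $s=tc$ give (1.1) with $b=7\beta c$, and (1.2) follows.

On a path, use the order of time instead, so that $\ell(i,j)=|i-j|+1$. Let $y=tc<1-\lambda$. We have

$$\theta^2\le\frac{t^2}{(1-y/2)^2}\le\frac{t^2}{1-y},\qquad 1-\lambda e^y\ge1-\frac\lambda{1-y}>0 .$$

Since $\sum_i\sigma_i\sigma_{i+k}\le n\sigma^2$, the second term of (3.3) is at most

$$n\sigma^2\theta^2\sum_{k\ge1}\lambda^ke^{(k-1)y}=\frac{n\sigma^2\theta^2\lambda}{1-\lambda e^y}\le\frac{n\sigma^2\lambda t^2}{1-\lambda-ct}.$$

This proves (1.5). The last assertion follows from $e^y-1-y\le y^2/(2(1-y/3))$. □

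**Proof of Theorem 1.2.** By scaling, let $c=1$. For two-valued variables, (1.3) says that the correlation across each edge is at most $\lambda_v$ in absolute value.

(a) Let the roots be uniform on $\{-1,1\}$, and let $X_v$ differ from its parent with probability $(1-\lambda_v)/2$. Then $\mathbb EX_uX_v=\rho(u,v)$. Take $f_v(x)=\sigma_vx$.

(b) Fix a set $B$ of $M$ vertices with youngest common ancestor $a$, and fix $\delta>0$. For $v\in T_a$ define $p_v$ by

$$\frac{p_v}{1-p_v}=\delta\,\rho(a,v)^{-2}.$$

Put $X_v=0$ outside $T_a$, and let $X_a$ be Bernoulli$(p_a)$. Below $a$, a parent in state $1$ has all its children in state $1$. A parent in state $0$ has the child $v$ in state $1$ with probability $(p_v-p_{v^-})/(1-p_{v^-})$. Then $X_v$ is Bernoulli$(p_v)$, and its squared correlation with its parent is

$$\frac{p_{v^-}(1-p_v)}{(1-p_{v^-})\,p_v}=\lambda_v^2 .$$

Take $f_v(x)=x-p_v$ on $B$ and $f_v=0$ elsewhere. Since $\sigma_v^2\le\delta\rho(a,v)^{-2}$, we have $V\le\delta M^2\mathcal E(B)$.

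Let $\delta\to0$. The event $\{X_a=1\}$ has probability $\delta+o(\delta)$, and on it $S=M-O(\delta)$. As $\mathbb ES=0$ and $e^{tS}-1-tS\ge0$,

$$\log\mathbb Ee^{tS}\ge\delta\,(e^{tM}-1-tM)+o(\delta).$$

Write $y=tM$. If $bt<1$, then (1.1) implies

$$\frac{\mathcal E(B)}{1-bt}\ge\frac{2(e^y-1-y)}{y^2}=\int_0^12(1-r)e^{ry}\,dr\ge e^{y/3},$$

where the last step is Jensen's inequality. Choose $y=3(1+\log\mathcal E(B))$. Then $bt\ge1-1/e$, which is also true if $bt\ge1$. Hence $b\ge M/(5(1+\log\mathcal E(B)))$. Maximizing over $B$ gives $b\ge\beta/5$.

Now suppose that (1.2) holds on all unions of copies of $T$. Let $\Lambda(t)=\log\mathbb Ee^{tS}$ for a chain on $T$, and let $\Lambda^*$ be its Fenchel conjugate. Cramér's theorem, applied to independent copies of $S$, gives $\Lambda^*(\epsilon)\ge\epsilon^2/(2(V+b\epsilon))$ for $\epsilon>0$. For $0\le t<1/(2b)$, the number $r=2t/(1+\sqrt{1-2bt})$ solves $r-br^2/2=t$. So

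$$\Lambda^*(\epsilon)\ge r\epsilon-\tfrac12r^2(V+b\epsilon)=t\epsilon-\tfrac12r^2V .$$

By duality, $\Lambda(t)\le r^2V/2\le Vt^2/(2(1-2bt))$. The bound just proved then gives $2b\ge\beta/5$.

Finally, let $\lambda_v=\lambda<1$. The chain in (a) is already stationary. For (b), use the kernel on $\{0,1,\dots\}$ given by

$$P(k,k-1)=1\ \ (k\ge1),\qquad P(0,\cdot)=\pi,\qquad \pi(k)=(1-\lambda^2)\lambda^{2k}.$$

It preserves $\pi$, and $\|Ph\|_2=\lambda\|h\|_2$ whenever $\pi(h)=0$. Let $d$ be the graph distance, and for $v\in B$ let $f_v$ be the centered indicator of $\{x\ge k-d(a,v)\}$. With $\delta=\lambda^{2k}$ and $k$ large, this set has probability $\delta\rho(a,v)^{-2}$. All the indicators equal $1$ on $\{X_a\ge k\}$, which has probability $\delta$. The argument above applies as $k\to\infty$. □

**Proof of Theorem 1.3.** Order the vertices by decreasing key. Let $S_A=\sum_{v\in A}f_v(X_v)$, and let $\mathcal P_A$ be its law. Apply Lemma 3.1 with $g_v=e^{i\xi f_v}$, $G=1$ and $\theta=|\xi|$.

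Applied to the set $A'=A\cap T_{a_j}$, identity (3.1) reads

$$w_j=Z(A')-Z(\{z\})Z(A'\setminus\{z\})-\sum_{k<j}w_kZ(A'\setminus T_{a_k}).$$

By induction on $j$, the function $\xi\mapsto w_j$ is therefore the Fourier transform of a finite signed measure $\mu_j$ on $[-cN_j,cN_j]$. By (3.2), $\mu_j$ satisfies the hypothesis of Lemma 2.2 with $\gamma=\sum_{v\in A_j}\Gamma(z,v)$. Identity (3.1) becomes

$$\mathcal P_A=\mathcal P_{\{z\}}*\mathcal P_{A\setminus\{z\}}+\sum_j\mu_j*\mathcal P_{A\setminus T_{a_j}}. \tag{3.8}$$

Fix $t,\epsilon>0$, and put $q(A)=\mathbb EL(t(S_A-\epsilon))$. Define

$$\Phi(A)=\frac{t^2}2\sum_{\substack{u,v\in A\\ \ell(u,v)\le K}}\Gamma(u,v)e^{3tc\ell(u,v)},\qquad \Delta(A)=\frac{t^2}{12}\sum_{\substack{u,v\in A\\ \ell(u,v)>K}}\Gamma(u,v).$$

Integrate $L(t(\cdot-\epsilon))$ against (3.8). For the first term, Taylor's formula and (2.5) give

$$\mathbb EL(y+tf_z(X_z))\le\big(1+\tfrac12t^2\sigma_z^2e^{tc}\big)L(y).$$

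For the term with $\mu_j$, use the second bound in Lemma 2.2 if $\ell(z,v)\le K$ on $A_j$, and the first bound otherwise. With $A^-=A\setminus\{z\}$, this yields

$$q(A)\le\big(1+\Phi(A)-\Phi(A^-)\big)\max_{B\subset A^-}q(B)+\Delta(A)-\Delta(A^-).$$

Since $q(\emptyset)\le e^{-t\epsilon}$, induction gives $q(A)\le e^{\Phi(A)}(e^{-t\epsilon}+\Delta(A))$. As $L\ge1/2$ on $[0,\infty)$,

$$\mathbb P(S\ge\epsilon)\le2e^{\Phi(T)}\big(e^{-t\epsilon}+\Delta(T)\big). \tag{3.9}$$

Now choose

$$b=c\Big(20\beta_K+\frac{3K}x\Big),\qquad \epsilon=\sqrt{2Vx}+bx,\qquad t=\frac1{b+\sqrt{V/(2x)}},\qquad s=3tc .$$

Then $bt<1$, $sK\le x$ and $t^2V\le2x$. The hypothesis on $\tau_K$ gives

$$2(e^{sK}-1)\tau_K\le2sKe^{-2x}\le\frac{3tcK}x .$$

By (3.6),

$$\Phi(T)\le\frac{Vt^2}2\Big(\frac1{1-20\beta_Kct}+\frac{3tcK}x\Big)\le\frac{Vt^2}{2(1-bt)}=t\sqrt{Vx/2}.$$

The last quantity is at most $x$, and it equals $t\epsilon-x$. By (3.5), $\Delta(T)\le t^2V\tau_K/6\le xe^{-3x}/3$. So the right side of (3.9) is at most $2e^{-x}+\frac23xe^{-2x}\le3e^{-x}$. □

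**Proof of Corollary 1.4.** Below, $\eta,\alpha,C',C''$ are positive constants that depend only on the stated parameters. Let $B$ have $M$ vertices and youngest common ancestor $a$.

(a) Some vertex of $B$ lies at least $(M/C_0)^{1/D}-1$ generations below $a$. Its diagonal term in $\mathcal E(B)$ gives

$$\log\mathcal E(B)\ge2\big((M/C_0)^{1/D}-1\big)\log(1/\lambda)-2\log M .$$

Together with $\mathcal E_M\ge1$, this shows $1+\log\mathcal E_M\ge\eta M^{1/D}$. Hence $\beta_K\le K^{1-1/D}/\eta$ and $\tau_K\le C'e^{-\eta K^{1/D}/4}$. Apply Theorem 1.3 with $K=\lceil C''x^D\rceil$.

(b) For $M\ge2$ let $r=\lfloor\log_m(M/2)\rfloor$. At least $M/2$ vertices of $B$ lie $r$ or more generations below $a$, and they fall into at most $m^r$ subtrees rooted in generation $r$. By Cauchy–Schwarz, at least $M^2/(4m^r)$ ordered pairs share such a subtree. Thus $\mathcal E_M\ge(m\lambda^2)^{-r}/4\ge\eta M^\alpha$, and $\tau_K\le C'K^{-\alpha/2}$. Apply Theorem 1.3 with $K=\lceil e^{C''x}\rceil$, using $\beta_K\le K$.

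For the lower bounds let $c=1$, and use the two-state chain from the proof of Theorem 1.2(b). Let $B$ consist of all vertices within $r$ generations of the root, and let $\delta=\lambda^{2r}$. Then $p_v\le1/2$ on $B$. With $x=2r\log(1/\lambda)+2$,

$$\mathbb P(S\ge|B|/2)\ge\lambda^{2r}/2>3e^{-x}.$$

Moreover $V\le\sum_{u,v\in B}\lambda^{d(u,v)}=O(|B|)$. To see this, count the pairs lying $j$ and $k$ generations below their youngest common ancestor. There are at most $|B|\,C_0(1+k)^D$ of them in case (a), and at most $|B|\,m^{\min(j,k)}\le|B|\,m^{(j+k)/2}$ in case (b). Both counts are summable against $\lambda^{j+k}$.

Hence $\sqrt{2Vx}=O(\sqrt{r|B|})=o(|B|)$ as $r\to\infty$, and any valid correction is at least $(\frac12-o(1))|B|$. This is of order $x^D$ in case (a) and exponential in $x$ in case (b). □
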